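# Minimizing the error of linear separators on integer data: a faster MinMax algorithm in odd dimensions $d\ge5$ and a conditional lower bound for MinSum²

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear classifiers; Penetration depth; Width; Shallow cuttings; Strong Exponential Time Hypothesis

**Abstract.** Given $n$ linearly inseparable red and blue points in $\mathbb R^d$, with $d$ fixed, we seek a hyperplane that minimizes the largest distance to a misclassified point (MinMax) or the sum of the squared distances to these points (MinSum²). The known time bounds are $O(n^{\lceil d/2\rceil})$, for $d\geq4$, and $O(n^d)$, respectively. For integer coordinates of $O(\log n)$ bits, a randomized algorithm lowers the first exponent in every odd dimension $d\ge5$. It also computes width and penetration depth exactly. For the same kind of input, the second exponent cannot be lowered for any $d\ge2$ unless the Strong Exponential Time Hypothesis fails.

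## 1. Introduction

When no hyperplane separates two classes of data, one looks for a hyperplane whose mistakes are as mild as possible. Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara and Urrutia [5] gave exact algorithms for four versions of this problem in fixed dimension. Their algorithms enumerate the faces of a polytope or an arrangement. We ask whether one can do better than enumeration for two of the versions, MinMax and MinSum².

MinMax amounts to computing the penetration depth of two convex hulls, and includes the width problem. In three dimensions, Agarwal and Sharir [3] and Agarwal et al. [2] obtained expected time $O(n^{3/2+\varepsilon})$. For $d\ge4$, the best exact bound known to us is $O(n^{\lceil d/2\rceil})$ [5,9], even for small integer coordinates. In odd dimensions this is also the worst-case number of facets of the underlying Minkowski sum [15], so a faster algorithm cannot inspect every candidate. Fast approximations exist [6,9], but their cost grows polynomially with the inverse of the permitted error.

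MinSum² is solved in [5] in $O(n^d)$ time. That paper also has a planar algorithm whose expected time is nearly linear in $n+X$, where $X$ counts the lines that contain an input point and are optimal for their slope. It asks whether $X$ can be quadratic, and whether the dependence on $d$ can be reduced. Conditional lower bounds are known for minimizing the *number* of misclassified points. See Munteanu, Omlor and Phillips [18], and Fischer [12], who revisits the planar case after the refutation of the 3SUM hypothesis [4]. We know of no matching bound for MinSum².

Let $R$ and $B$ be the red and blue points, $n$ in all. A *classifier* is a pair $h=(w,t)$ with $w\ne0$, representing the hyperplane $w\cdot x=t$. Put $\ell_p=w\cdot p-t$ and $y_+=\max(y,0)$. Red points should have $\ell_p\le0$ and blue points $\ell_p\ge0$. The sets are *inseparable* if no classifier achieves this. The two errors are as follows.

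**MinMax:**
$$s_\infty(h)=\frac1{|w|}\max\Big\{\max_{p\in R}(\ell_p)_+,\ \max_{p\in B}(-\ell_p)_+\Big\}.$$

**MinSum²:**
$$s_2(h)=\frac1{|w|^2}\Big(\sum_{p\in R}(\ell_p)_+^2+\sum_{p\in B}(-\ell_p)_+^2\Big).$$

An input is *$L$-bit* if its coordinates are integers of absolute value at most $2^L$. We always take $L\ge\log_2 n$. Hidden constants may depend on $d$ and on an arbitrarily small $\varepsilon>0$. As in [1,5], our algorithm is charged unit time for arithmetic and for algebraic operations of constant size.

The lower bound concerns the word RAM. It assumes the *Strong Exponential Time Hypothesis* (SETH): for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)\nu})$.

**Outline of the paper.** Section 2 records a perturbation used for both measures. Section 3 solves MinMax on $L$-bit inputs, for odd $d\ge5$, in expected time
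$$O\big(n^{\lceil d/2\rceil-\delta_d+\varepsilon}L^{d+2}\big),\qquad \delta_d=\frac4{d^3-3d+10}.$$
This is a polynomial improvement whenever $L=n^{o(1)}$. The main step is to split the problem so that many subproblems have the *same* blue part, which is then preprocessed only once. Section 4 shows that the exponent $d$ is optimal for MinSum² under SETH, and shows without any hypothesis that $X$ can be quadratic. Table 1 lists the results.

**Table 1.** Results. The time bounds refer to $O(\log n)$-bit inputs.

| Problem | Previous [5] | This paper |
|---|---|---|
| MinMax, $d=5$ | $O(n^3)$ | $O(n^{3-1/30+\varepsilon})$ expected |
| MinMax, odd $d\ge5$ | $O(n^{\lceil d/2\rceil})$ | $O(n^{\lceil d/2\rceil-\delta_d+\varepsilon})$ expected |
| MinSum², $d\ge2$ | $O(n^d)$ | No $O(n^{d-\varepsilon})$ algorithm under SETH |
| Worst-case $X$, $d=2$ | Open | $\Omega(n^2)$ |

## 2. From arbitrary to general position

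Points are in *general position* if no $d+1$ of them lie on a hyperplane. The modular moment curve, a device going back to Erdős, enforces this with few additional bits.

Take a prime $\pi\in(n,2n]$ and an integer $E\ge1$. Replace the $i$th point $p_i$ by
$$\frac{\pi\lfloor Ep_i\rfloor+\big((i,i^2,\dots,i^d)\bmod\pi\big)}{\pi E},$$
with floors and residues taken coordinatewise. The affine determinant of any $d+1$ numerators is congruent to a Vandermonde determinant that is nonzero modulo $\pi$. Since distance to a halfspace is 1-Lipschitz, we obtain the following.

**Observation 1.** *Any $n$ points, not necessarily distinct, can be put in general position on the grid $(\pi E)^{-1}\mathbb Z^d$ by moving each by at most $\eta=\sqrt d/E$. For every $h$, this changes $s_\infty(h)$ by at most $\eta$ and $\sqrt{s_2(h)}$ by at most $\eta\sqrt n$.*

## 3. Odd dimensions: MinMax

In this section $d=2m+1$ with $m\ge2$, and the input is $L$-bit and inseparable. Define
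$$f(w)=\max_{p\in R}w\cdot p,\qquad g(w)=\max_{p\in B}(-w\cdot p),\qquad \varphi(w)=\frac{f(w)+g(w)}{|w|}.$$
Inseparability means that $\varphi>0$. The best classifier with normal $w$ has $t=(f(w)-g(w))/2$ and error $\varphi(w)/2$. Our task is therefore to find a direction attaining $\varphi^*=\min\varphi$.

The function $f+g$ is the support function of $K=\operatorname{conv}R+\operatorname{conv}(-B)$, which contains the origin in its interior. Hence $\varphi^*$ is attained by the outer normal $w^*$ of a facet of $K$. We can take $w^*$ to be an integer vector with $O(L)$ bits, so $2^{-O(L)}\le\varphi^*\le2^{O(L)}$.

This facet has dimension $2m$ and is the sum of a red face and a blue face. One of the two has dimension at least $m$. We run the algorithm twice, exchanging the roles of $f$ and $g$, and so may assume that

$$\text{$m+1$ affinely independent red points $p$ satisfy $w^*\cdot p=f(w^*)$.}\tag{1}$$

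### 3.1. Reduction to a decision problem

**Lemma 2.** *There is a constant $c$ such that, given $w$ with $\varphi(w)\le\varphi^*+2^{-cL}$, an exact minimizer of $\varphi$ can be found in $O(n)$ time.*

**Proof.** Consider the linear program in $(u,y,z)$ that minimizes $y+z$ subject to
$$y\ge u\cdot p\ \ (p\in R),\qquad z\ge-u\cdot p\ \ (p\in B),\qquad u\cdot w=|w|^2.$$
Since $y+z\ge\varphi^*|u|$, its optimal face is nonempty and bounded. Compute a vertex of that face in linear time [17]. It satisfies $|u|\ge|w|$ and $f(u)+g(u)\le f(w)+g(w)$, so $\varphi(u)\le\varphi(w)$.

At this vertex, $d+1$ independent homogeneous integer constraints are tight. Thus $u$ is a positive multiple of an integer vector with $O(L)$ bits. Both $\varphi(u)^2$ and $(\varphi^*)^2$ are then fractions with $O(L)$ bits. For large enough $c$, either they are equal or $\varphi(u)>\varphi^*+2^{-cL}$. The hypothesis excludes the latter. □

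It now suffices to find a direction that is optimal up to a sufficiently small additive error $2^{-O(L)}$. By Observation 1 we may perturb the input into general position, keeping it inseparable, and rescale it to integers. This multiplies $L$ by a constant. Bisection then reduces the task to $O(L)$ instances of the following problem.

*Decision problem.* Given $\rho>0$, return a direction $w$ with $\varphi(w)<\rho$, or report that there is none.

We search each facet $\Omega$ of the cube $[-1,1]^d$ separately. For the analysis, scale $w^*$ to the boundary of the cube and let $\Omega$ contain it.

On the $2m$-dimensional set $\Omega$, the function $f$ is a maximum of affine *red functions*, and $g$ is a maximum of affine *blue functions*. By general position, at most $d$ functions of one color take the same value at a point. The *diagram* of a maximum of affine functions is the subdivision obtained by projecting the faces of its graph.

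### 3.2. Tools

We use four known results, all in fixed dimension.

**(A) Triangulations [10,11].** A polytope defined by $s$ inequalities in $\mathbb R^e$, $e\ge4$, has a triangulation without new vertices of size $O(s^{\lfloor e/2\rfloor})$, computable within the same time bound. In particular, the diagram of $s$ affine functions on $\Omega$, or on a simplex in $\Omega$, can be triangulated in $O(s^m)$ time.

**(B) Nets [13].** Given at most $n$ points, a random sample of size $O((n/k)\log n)$ meets every open halfspace containing more than $k$ of them, with probability at least $3/4$.

**(C) Shallow cuttings [16].** Given $N$ nonvertical hyperplanes in $\mathbb R^{2m+1}$ and $s\le N$, the points with at most $N/s$ hyperplanes strictly above them can be covered by $O(s^m)$ possibly unbounded simplices. For each simplex, at most $2N/s$ hyperplanes pass strictly above some point of it. For constant $s$, the construction takes $O(N)$ time.

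**(D) Point location [1, Theorem 5].** A family of $N$ semialgebraic sets of constant complexity in $\mathbb R^q$ can be preprocessed in $O(N^{q+\varepsilon})$ expected time. Afterwards, $O(\log N)$ time suffices to find a set containing a query point, or to report that none does.

Iterating (C) gives a standard search structure.

**Lemma 3.** *Given at most $n$ affine functions on $\Omega$ and $1\le k\le n$, one can construct in $O(n^{m+\varepsilon})$ time a family of $O((n/k)^{m+\varepsilon})$ lists, each of $O(k)$ functions, that supports the following query. Given $(w,y)$, the query takes $O(\log n)$ time and either fails or returns a list containing every function $\ell$ with $\ell(w)\ge y$. It does not fail if there are at most $k$ such functions.*

**Proof.** Fix a large constant $s$. A node holding $N\le sk$ functions is a leaf, and its functions form a list. At any other node, apply (C) to the graphs of the functions. Give each simplex a child holding the functions that pass strictly above some point of it.

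The degree is $O(s^m)$ and the depth is at most $\lceil\log(n/k)/\log(s/2)\rceil$. For large $s$, this gives the stated size and construction time.

Lower the query point infinitesimally and descend through simplices that contain it, failing if there is none. No function above the point is lost in a step. If there are at most $k$ such functions, a containing simplex always exists, because $k<N/s$ at every internal node. □

### 3.3. Covering a cell by windows

Suppose that the maximum of a blue sample equals a single affine function $b$ on a simplex $\Delta$. Every blue function that attains $g$ in $\Delta$ is at least $b$ at some vertex of $\Delta$. The relevant functions therefore lie in a union of $d$ lists. However, there may be too many different unions to preprocess.

The next lemma replaces $\Delta$ by smaller simplices, called *windows*, each of which needs only one list. Its reflection argument is related to the illumination of convex bodies and to cap coverings by Macbeath regions; see [7] for the latter.

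Let $x_1,\dots,x_d$ be the barycentric coordinates of a $2m$-simplex $\Delta$. Suppose that $g\ge b$ on $\Delta$, with $b$ affine, and put $x_0=g-b$. For $\theta=(\theta_0,\dots,\theta_d)\ge0$, a point $w\in\Delta$ has *type* $\theta$ if
$$\theta_i\le x_i(w)\le2\theta_i\qquad(0\le i\le d).$$

**Lemma 4.** *Suppose that $g$ is given on $\Delta$ as a maximum of $O(k)$ affine functions. For any $\theta$, one can compute in $O(k)$ time $O(1)$ pairs $(W,v)$, each consisting of a simplex $W\subseteq\Delta$ and a point $v\in\Delta$, with these properties.*

1. *The simplices $W$ cover all points of type $\theta$.*
2. *If an affine function $\ell$ is at most $g$ on $\Delta$, and $\ell(w)\ge b(w)+\theta_0$ for some $w\in W$, then $\ell(v)\ge b(v)$.*

**Proof.** The set
$$C=\{w\in\Delta:\ x_i(w)\le2\theta_i\text{ for }0\le i\le d\}$$
is a polytope defined by $O(k)$ inequalities. If it is empty, there is nothing to cover.

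We first find a large simplex in $C$. Choose $s_0\in C$. Given $s_0,\dots,s_{i-1}$, take an affine function $\lambda_i$ that vanishes at these points but not on all of $C$, and let $s_i$ maximize $|\lambda_i|$ over $C$. Stop when no such function exists. It is enough to try a basis of the affine functions vanishing at the chosen points, so the process uses $O(1)$ linear programs. We obtain a simplex $S=\operatorname{conv}(s_0,\dots,s_e)\subseteq C$ with the same affine hull as $C$.

Write the points of this affine hull as $s_0+\sum_{j=1}^e y_j(s_j-s_0)$. Evaluating $\lambda_i$ at a point of $C$ gives $|y_i|\le1+\sum_{j>i}|y_j|$, and hence $|y_i|\le2^{e-i}$.

Consider all points $v$ whose coordinates $y_j$ are multiples of $1/e$ in $[-2^e,2^e]$. If $e=0$, consider just $v=s_0$. For each such $v$ that lies in $\Delta$, output $v$ and $W=(v+S)/2$. By convexity, $W\subseteq\Delta$.

For property 1, let $w$ have type $\theta$, so that $w\in C$. Double its coordinates $y_j$ and round them down to multiples of $1/e$, obtaining a point $v$. The coordinates of $s=2w-v$ lie in $[0,1/e)$, so $s\in S$. For $1\le i\le d$,
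$$x_i(v)=2x_i(w)-x_i(s)\ge2\theta_i-2\theta_i=0.$$
Thus $v\in\Delta$, and its window contains $w$.

For property 2, write $v=2w-s$ with $s\in S$. Since $(\ell-b)(s)\le x_0(s)\le2\theta_0$, we have
$$(\ell-b)(v)=2(\ell-b)(w)-(\ell-b)(s)\ge0.\qquad\square$$

### 3.4. The algorithm

Set
$$q=(m+1)d,\qquad \delta_d=\frac1{mq-m+2}=\frac4{d^3-3d+10},\qquad k=\lceil n^{\delta_d}\rceil.$$
Let $\Theta=\{0\}\cup\{2^j:j\in\mathbb Z,\ |j|\le c'L\}$ for a sufficiently large constant $c'$. The decision problem on $\Omega$ is solved in four steps.

**Step 1: lists.** Apply Lemma 3 to each color, with parameter $k+d$.

**Step 2: blue preprocessing.** For every blue list $\Lambda$, every $b\in\Lambda$ and every $\theta_0\in\Theta$, define
$$G=G_{\Lambda,b,\theta_0}=\max\Big(b+\theta_0,\ \max_{\ell\in\Lambda}\ell\Big).$$
Triangulate the diagram of $G$ on $\Omega$ into $O(k^m)$ simplices.

A query will be a tuple $(u_0,y_0,\dots,u_m,y_m)$ with $u_i\in\Omega$ and $y_i\in\mathbb R$, that is, a point of $\mathbb R^q$. Say that it *hits* a simplex $\tau$ of this triangulation if there are $\mu_i\ge0$ with sum one such that
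$$w=\sum_i\mu_iu_i\in\tau\qquad\text{and}\qquad\sum_i\mu_iy_i+G(w)<\rho|w|.\tag{2}$$
The function $G$ is affine on $\tau$. By quantifier elimination, the queries hitting $\tau$ therefore form a semialgebraic set of constant complexity. Preprocess these sets using (D). Once a hit is reported, a point $w$ satisfying (2) can be found in constant time.

**Step 3: cells.** Sample $r=O((n/k)\log n)$ functions of each color as in (B). Let $f_0$ and $g_0$ be the maxima of the samples. For a large $M$, apply (A) to the $(2m+2)$-dimensional polytope
$$\{(w,y,z):\ w\in\Omega,\ f_0(w)\le y\le M,\ g_0(w)\le z\le M\}.$$
Project the faces on which $y=f_0(w)$ and $z=g_0(w)$. This covers $\Omega$ by $O(r^{m+1})$ simplices $\Delta$ of dimension $2m$, called *cells*. On a cell, each of $f_0$ and $g_0$ equals a single sample function. The vertices of the cells are rational with $O(L)$ bits.

At each vertex $v$ of $\Delta$, query the red lists with $(v,f_0(v))$ and the blue lists with $(v,g_0(v))$. A function attaining $f$ or $g$ in $\Delta$ is at least the corresponding sample maximum at some vertex. The answers therefore express $f$ and $g$ on $\Delta$ as maxima of $O(k)$ functions.

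**Step 4: windows.** For each cell $\Delta$, let $b$ be the sample function equal to $g_0$ on it. Apply Lemma 4 for every $\theta\in\Theta^{d+1}$. For each resulting pair $(W,v)$, do the following.

- Query the blue lists with $(v,b(v))$, obtaining a list $\Lambda$. Note that $b\in\Lambda$.
- Triangulate the diagram of $f$ on $W$ in $O(k^m)$ time.
- For every simplex of dimension at most $m$ in this triangulation, list its vertices as $u_0,\dots,u_m$, with repetitions if needed. Query the structure for $G_{\Lambda,b,\theta_0}$ with these vertices and $y_i=f(u_i)$. If there is a hit, return the corresponding $w$.

If there is no hit on any facet $\Omega$, with either assignment of roles to the colors, report that no direction exists. If a list query ever fails, draw new samples and repeat Steps 3 and 4.

*Correctness.* Consider a window $W$ and its function $G$. If $g(w)\ge b(w)+\theta_0$ at some $w\in W$, then property 2 of Lemma 4 places every blue function attaining $g(w)$ in $\Lambda$. Consequently
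$$G=\max(g,\ b+\theta_0)\quad\text{on }W.\tag{3}$$
Also, $f$ is affine on each queried simplex. By (2) and (3), every returned direction satisfies $f(w)+g(w)<\rho|w|$.

Conversely, suppose that $\varphi^*<\rho$, and take a cell containing $w^*$. The numbers $x_0(w^*),\dots,x_d(w^*)$ are nonnegative rationals with $O(L)$ bits. Hence $w^*$ has a type $\theta\in\Theta^{d+1}$ and lies in a window $W$ for that type. By (3), $G(w^*)=g(w^*)$.

The points of $W$ at which all $m+1$ red functions from (1) attain $f$ form a face of the red diagram on $W$. This face contains $w^*$. It lies in the intersection of an $(m+1)$-dimensional linear subspace with the affine hull of $\Omega$, so its dimension is at most $m$. Thus some queried simplex contains $w^*$, and that query has a hit.

*Running time.* With probability at least $1/2$, both samples satisfy (B). In that case, at any point of $\Omega$, at most $k$ functions of a color exceed the sample maximum and at most $d$ equal it. No list query then fails, so the expected number of trials is $O(1)$.

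Step 1 takes $O(n^{m+\varepsilon})$ time. Step 2 takes expected time
$$O\big((n/k)^{m+\varepsilon}\cdot kL\cdot k^{m(q+\varepsilon)}\big)=O\big(n^{m+O(\varepsilon)}k^{mq-m+1}L\big).$$
Steps 3 and 4 take time
$$O\big(r^{m+1}L^{d+1}k^m\log n\big)=O\big(n^{m+1+\varepsilon}k^{-1}L^{d+1}\big).$$
By the choice of $k$, both bounds are $O(n^{m+1-\delta_d+O(\varepsilon)}L^{d+1})$. Multiplying by the $O(L)$ rounds of bisection and rescaling $\varepsilon$ proves the main result.

**Theorem 5.** *For every fixed odd $d\ge5$ and $\varepsilon>0$, an optimal* MinMax *classifier for an inseparable $L$-bit input of $n$ points can be computed in expected time*
$$O\big(n^{\lceil d/2\rceil-4/(d^3-3d+10)+\varepsilon}\,L^{d+2}\big).$$
*The answer is always exact. Neither general position nor disjointness of $R$ and $B$ is required.*

The number $\varphi^*$ is the penetration depth of the two convex hulls. When $R=B$ is full-dimensional, it is the width of that set. Both quantities can therefore be computed within the same bound, for $L$-bit inputs in odd dimensions $d\ge5$.

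## 4. Two and higher dimensions: MinSum²

Now let $d\ge2$ be arbitrary. For a fixed normal, $s_2$ is convex in $t$, so one might hope to search through only $d-1$ parameters. We show that the optimal value of $t$ can be forced to oscillate as the normal turns. The classifiers that are optimal for their normals then visit every point of a $d$-dimensional grid, on which we encode a formula.

### 4.1. From formulas to linear forms

A *constraint* is a pair $(\alpha,A)$ with $\alpha\in\mathbb Z^d$ and $A\subseteq\mathbb Z$. A vector $\xi$ satisfies it if $\alpha\cdot\xi\in A$. We represent assignments by residues modulo primes, an idea that goes back to Stockmeyer and Meyer [19].

**Lemma 6.** *Fix $\kappa$, $D$ and $0<\gamma\le1$. Let $\Phi$ be a $\kappa$-CNF formula on $\nu$ variables, each occurring in at most $D$ clauses. There are integers $U\ge2^{\nu/d}$ and $P\geq1$ with $UP=O(2^{(1+\gamma)\nu/d})$, and $O(\nu)$ constraints with $\alpha\in\{1,\dots,P\}^d$, such that:*

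- *if $\Phi$ is satisfiable, some $\xi\in\{0,\dots,U-1\}^d$ satisfies all the constraints;*
- *otherwise, no $\xi\in\mathbb Z^d$ does.*

*Each set $A$ is periodic with period at most $P$, and the constraints can be computed in $P\nu^{O(1)}$ time.*

**Proof.** Greedily color the variables with $\chi=\kappa D$ colors so that variables sharing a clause have different colors. Put $T=\lceil(\chi+\kappa)/\gamma\rceil$ and $\beta=\lceil\nu/(dT)\rceil$. Divide the color classes into at most $T+\chi$ groups, each of at most $d\beta$ variables. Divide each group into $d$ blocks of at most $\beta$ variables.

Give group $j$ a prime $\pi_j\in(2^{\beta+j-1},2^{\beta+j}]$. Set $U=\prod_j\pi_j$ and $P=2^{\kappa(\beta+T+\chi)}$. Then $UP=O(2^{\beta(T+\chi+\kappa)})=O(2^{(1+\gamma)\nu/d})$.

A vector $\xi\in\mathbb Z^d$ defines an assignment: block $i$ of group $j$ receives the lowest bits of $\xi_i\bmod\pi_j$. By the Chinese remainder theorem, every assignment arises from a vector in $\{0,\dots,U-1\}^d$. In particular, $U^d\ge2^\nu$.

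The variables of a clause lie in distinct groups. Let $P'\le P$ be the product of the primes of these groups. Choose $\alpha_i\in\{1,\dots,P'\}$ so that, for each such group $j$, the residue $\alpha_i\bmod\pi_j$ is one if the clause uses block $i$ of that group, and zero otherwise. Then $\alpha\cdot\xi\bmod P'$ determines all variables of the clause. Let $A$ be the union of the residue classes that satisfy the clause. □

### 4.2. Prescribing the error function

A *term* is a function of $(w,t)$ of the form $\pm(\pm\ell_p)_+^2$, with the two signs chosen independently. Although input points contribute only positive terms, we can also realize negative ones.

**Lemma 7.** *Let $S$ be a sum of $M$ terms, and let $N=2^dd!\,M$. One can construct multisets $R,B$ with $\Theta(N)$ points in total such that*
$$s_2(w,t)=\rho+\frac{Nt^2+S(w,t)}{|w|^2},\qquad \rho=\frac{2^dd!}{d}\sum|p|^2,$$
*where the sum runs over the points defining the terms.*

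**Proof.** Let $\Gamma$ be the group of the $2^dd!$ signed permutation matrices. For each term, with point $p$, place a red and a blue point at $\sigma p$ for every $\sigma\in\Gamma$. Together they contribute
$$\sum_{\sigma\in\Gamma}(w\cdot\sigma p-t)^2=|\Gamma|\big(|p|^2|w|^2/d+t^2\big)$$
to $|w|^2s_2$. To add or subtract $(\ell_p)_+^2$, add or remove one red point at $p$. For $(-\ell_p)_+^2$, do the same with a blue point. □

We describe terms in the chart $w=(a_1,\dots,a_{d-1},1)$. Every affine function of $(a,t)$ in which $t$ has coefficient $-1$ equals $\ell_p$ for a unique $p$.

For an integer $U\ge2$, define a piecewise linear sawtooth $z$ as follows. It vanishes outside $[-1,U-1]$ and at all integers. It takes the value $U-1$ at $i-1+1/U$ for $i=0,\dots,U-1$, and is linear between these points. It has $2U+1$ breakpoints, its slopes are $0$, $U(U-1)$ and $-U$, and
$$z(i-j/U)=j\qquad(i,j\in\{0,\dots,U-1\}).\tag{4}$$

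**Lemma 8.** *For every $N\ge4U$ there are $4U+2$ terms, with sum $S_z$, such that in the chart*
$$Nt^2+S_z\ge(t-z(a_1))^2,$$
*and both sides vanish when $t=z(a_1)$.*

**Proof.** Let $c$ be a breakpoint. Let $\zeta,\zeta'$ be the affine functions giving $z$ immediately to its left and right, with slopes $s,s'$. Put $\sigma=\operatorname{sign}(s'-s)$ and
$$\ell^\pm=z(c)+\frac{s+s'\pm N(s'-s)}2\,(a_1-c)-t.$$
The two terms for $c$ are $(\sigma\ell^+)_+^2$ and $-(-\sigma\ell^-)_+^2$.

Every chord of $z$ has slope less than $U^2$ in absolute value, while $N|s'-s|/2\ge2U^2$. At $t=z(a_1)$, both $\sigma\ell^+$ and $-\sigma\ell^-$ therefore have the sign of $a_1-c$.

Fix $a_1$ other than a breakpoint, and take $t$ close to $z(a_1)$. If $a_1<c$, the two terms vanish. If $a_1>c$, their sum is
$$(\ell^+)^2-(\ell^-)^2=N(\zeta'(a_1)-t)^2-N(\zeta(a_1)-t)^2.$$
The leftmost piece of $z$ is zero, so these sums telescope to give $Nt^2+S_z=N(z(a_1)-t)^2$ for such $t$.

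Each of the $2U+1$ negative terms becomes convex in $t$ when $t^2$ is added. Since $N\ge2U+2$, the function $Nt^2+S_z-(t-z(a_1))^2$ is convex in $t$ on all of $\mathbb R$. Its value and derivative vanish at $z(a_1)$, so it is nonnegative. Continuity extends the result to the breakpoints. □

### 4.3. MinSum² for $d\ge2$

**Theorem 9.** *Assume SETH. For every fixed $d\ge2$ and $\varepsilon>0$, no bounded-error algorithm solves* MinSum² *in $O(n^{d-\varepsilon})$ time. This holds even for inseparable $O(\log n)$-bit inputs in general position, and even for comparing the optimal error with a given rational number.*

**Proof.** Start with a formula $\Phi$ and its constraints from Lemma 6. Add the constraints $(e_d,\mathbb Z)$ and $(e_i+e_d,\mathbb Z)$ for $i<d$, where $e_i$ are the coordinate vectors. Associate with a point $(a,t)$ of the chart the vector
$$\xi=(a_1+t/U,\ a_2,\dots,a_{d-1},\ t).$$
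By (4), every vector in $\{0,\dots,U-1\}^d$ arises from a point with $t=z(a_1)\ge0$ and $\|a\|_\infty\le U$.

We use three families of terms. Their total number $M=O(\nu PU)$ does not depend on $N$, so we can set $N=2^dd!\,M\ge4U$.

*Sawtooth terms.* These are the terms of Lemma 8.

*Constraint terms.* The quadratic B-spline
$$\psi(y)=y_+^2-3(y-1)_+^2+3(y-2)_+^2-(y-3)_+^2$$
vanishes outside $(0,3)$. It equals $y^2$ on $[0,1]$, is at least one on $[1,2]$, and equals $(3-y)^2$ on $[2,3]$.

Put $V=3dPU+1$. For a constraint $(\alpha,A)$, let $A'=(A\cap[-V,V])\cup\{-V,V\}$. The coefficient of $t$ in $\alpha\cdot\xi$ is $\mu=\alpha_d+\alpha_1/U\in[1,2P]$. For consecutive elements $c<c'$ of $A'$, set $\lambda=(c'-c)/3$ and include
$$\frac{\lambda^2}{\mu^2}\,\psi\Big(\frac{\alpha\cdot\xi-c}{\lambda}\Big).$$
This is a sum of eight terms. In the chart, the total contribution of the constraint is nonnegative and vanishes when $\alpha\cdot\xi\in A'$. When $|\alpha\cdot\xi|\le V$, it is at least
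$$\frac{\min\{\operatorname{dist}(\alpha\cdot\xi,A'),\,1/3\}^2}{4P^2}.\tag{5}$$

*Boundary terms.* Let $Q\ge1$ be an integer bounding $\|p\|_1$ for all the preceding terms, and put $Y=8MQ$. For each $i<d$ and both signs, include
$$\big(Y(\pm w_i-Uw_d)-t\big)_+^2.$$

Let $H$ be $Nt^2$ plus the sum of all terms. Lemma 7 gives an instance with $s_2=\rho+H/|w|^2$, where $\rho\ge1$. We bound $H$ for normals scaled to $\|w\|_\infty=1$.

First suppose that $w_d\le1/(2U)$. Either $|w_i|=1$ for some $i<d$, or $w_d=-1$. In both cases, some expression $\pm w_i-Uw_d$ is at least $1/2$. Each sawtooth or constraint term is at least $-2(Q^2+t^2)$, and $N\geq2M+1$. Hence
$$H\ge t^2+(Y/2-t)_+^2-2MQ^2\ge Y^2/8-2MQ^2\ge1.\tag{6}$$

Next suppose that $w_d>1/(2U)$. Dividing $(w,t)$ by $w_d$ brings it into the chart, with $\|a\|_\infty<2U$, and divides $H$ by $w_d^2$. In the chart, $H\ge(t-z(a_1))^2\ge0$. Thus $s_2\ge\rho$ for every classifier, and the instance is inseparable.

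If $\Phi$ is satisfiable, take the chart point of a satisfying vector in $\{0,\dots,U-1\}^d$. There $Nt^2+S_z$, the constraint contributions and the boundary terms all vanish. So $\min s_2=\rho$.

If $\Phi$ is unsatisfiable, consider any chart point with $\|a\|_\infty<2U$. If $t\notin[-1,U]$, then $H\ge1$. Otherwise $\|\xi\|_\infty\le3U$, so $|\alpha\cdot\xi|\le V-1$ for every constraint.

Put $\eta=1/(4dP)$, and suppose that every $\alpha\cdot\xi$ is within $\eta$ of its set $A'$. It is then within $\eta$ of $A$. The added constraints put $\xi$ within $2\eta$ of an integer vector $\xi'$ in every coordinate. Each integer $\alpha\cdot\xi'$ is now within $2dP\eta+\eta<1$ of $A$, and so belongs to $A$. This contradicts Lemma 6.

By (5), we therefore have $H\ge\eta^2/(4P^2)$ at this chart point. Undoing the scaling and using (6) and $|w|^2\le d$, we obtain
$$\min s_2\ge\rho+\omega,\qquad\omega=\frac{\eta^2}{16dU^2P^2}.$$

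The instance has $n=O(\nu PU)$ points. Since $n\ge U$ and $P=O(U)$, the coordinates, $\rho$ and $1/\omega$ are all $n^{O(1)}$ in absolute value, with exponents depending only on $d$. Apply Observation 1 with $E=n^{O(1)}$ so large that $\sqrt{s_2}$ changes by less than $(\sqrt{\rho+\omega}-\sqrt\rho)/3$. The instance remains inseparable, and a rational threshold still separates the two cases. Scaling gives an $O(\log n)$-bit input in general position. The construction takes $PU\nu^{O(1)}$ time.

Finally, suppose that an $O(n^{d-\varepsilon})$ algorithm exists. We may assume $\varepsilon\le1$. Put $\gamma=\varepsilon/(4d)$. The sparsification lemma [8,14] writes any $\kappa$-CNF formula on $\nu$ variables as a disjunction of at most $2^{\gamma\nu}$ such formulas, each with at most $D=D(\kappa,\gamma)$ occurrences of any variable. It does so in $2^{\gamma\nu}\nu^{O(1)}$ time.

Apply the reduction to each of these formulas, repeating the algorithm $O(\nu)$ times to control its error. The total time is
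$$2^{\gamma\nu+(1+\gamma)(1-\varepsilon/d)\nu}\,\nu^{O(1)}\le2^{(1-\varepsilon/(2d))\nu}\,\nu^{O(1)}.$$
The saving in the exponent is independent of $\kappa$, contradicting SETH. □

### 4.4. MinSum² for $d=2$

The sawtooth also answers the question about $X$ raised in [5, Section 6.1].

**Theorem 10.** *There are arbitrarily large inseparable planar inputs in general position for which $\Omega(n^2)$ lines contain an input point and are optimal* MinSum² *classifiers among the lines parallel to them.*

**Proof.** Use the construction of Theorem 9 with $d=2$ and any $U\ge2$. Replace the constraint terms by the cancelling pairs $(\ell_{p_j})_+^2$ and $-(\ell_{p_j})_+^2$, where $p_j=(0,j-\tfrac12)$ and $1\le j\le U-1$. The instance has $n=\Theta(U)$ points and contains every $p_j$.

For $a\in[-1,U-1]$, the optimal classifier with normal $(a,1)$ has $t=z(a)$ and error $\rho$. By (6), every classifier with the opposite normal has error at least $\rho+1/2$.

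Perturb the points slightly into general position. The opposite orientation remains worse. For inseparable sets, the optimal $t$ for a given normal is unique [5, Section 2.3]. As the unique minimizer of a convex function, it varies continuously with $a$ and with the points. At the $2U+1$ breakpoints of $z$, it is therefore alternately close to $0$ and to $U-1$.

Between any two consecutive breakpoints, the optimal line must then pass through each perturbed $p_j$. This gives $2U(U-1)$ incidences. A line contains at most two input points, so $X\ge U(U-1)$. □

## 5. Conclusions

For $O(\log n)$-bit inputs, the two measures behave differently. In odd dimensions $d\ge5$, MinMax can be solved polynomially faster than its candidate solutions can be listed in the worst case. For MinSum², the exponent obtained by traversing the arrangement is optimal in every dimension $d\ge2$, assuming SETH.

The saving in Theorem 5 is small, about $4/d^3$ in the exponent, and the theorem has two restrictions. It needs bounded precision, because the number of types grows with $L$. It also needs odd $d$, because only then do the cells outnumber the lists by a polynomial factor. Removing either restriction, or reaching $O(n^{\lfloor d/2\rfloor+\varepsilon})$ for odd $d\ge5$, is left open.
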